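# Crystalline solutions remove the margin–capacity trade-off in LoRA-only episodic memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank adapter (LoRA) can store an episode of $P$ events by placing them on a sphere in its $R$-dimensional latent space. Stepanyants, Pan, Lee and Sompolinsky predicted that training the latent directions raises the capacity of this scheme from one to as many as $R$ events per feature neuron. In their simulations the gain has a price: the retrieval margin leaves its sphere-packing value at load $\alpha=1$ and falls continuously to zero at $\alpha=R$. We prove that optimal solutions do not pay this price in the thermodynamic limit. We work in their LoRA-only model, with a Gaussian readout, distinct targets and fixed rank $R\ge2$. If the vocabulary has at most $9P/8$ tokens, the full sphere-packing margin is asymptotically attained at every $\alpha<R$, and storage is impossible at every $\alpha>R$. An explicit criterion extends the construction to larger vocabularies at lower loads. The solutions are crystals, in which each event sits near its own site of a prescribed spherical code. Without distractors and for $1<\alpha<R$, the least possible displacement from the sites is $P^{-\alpha/[R(\alpha-1)]+o(1)}$. Finally, for $R=2$ without distractors, we show that $\alpha=1$ is the threshold above which stable learning rules lose a finite fraction of the margin.

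## I. Introduction

Neural networks usually trade capacity against robustness. In the perceptron, the best achievable margin shrinks as patterns are added and reaches zero at capacity [2]. When a simulated network behaves this way, it is natural to conclude that its robust solutions are disappearing. In a nonconvex problem there is a second possibility: they exist, but the optimizer does not find them.

Stepanyants et al. [1] recently introduced a nonconvex model of episodic storage by a rank-$R$ adapter. Without pretrained connectivity, its solutions place the target tokens on a sphere, and the margin is set by the closest pair. If the positions are assigned in advance they can form an optimal packing, but the load $\alpha$ cannot exceed one. If they are learned, a calculation with one step of replica symmetry breaking (1-RSB) predicts a capacity of $R$ for small vocabularies. Between these two loads, the simulated margin declines steadily to zero (Fig. 5B of [1]).

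The closest rigorous work concerns low-dimensional projections of a Gaussian point cloud [3,4] and the algorithms that find them [5]. Montanari and Zhou [4] showed that a distribution on a smooth hypersurface cannot be produced when $\alpha>R$. They also used a second moment over overlap matrices to produce distributions with a density. These results describe weak limits, which do not determine the distance between the closest pair of points. Ellipsoid fitting theorems [6] place points exactly on a quadric, but allow unrestricted rank and do not control spacings. Recent capacity results for winner-take-all memories [7] treat prescribed random inputs.

We ask three questions. Does the packing margin survive above $\alpha=1$? How precisely can an adapter position the tokens when it has fewer output weights than there are coordinates to control? And what changes at $\alpha=1$?

We show that for vocabularies of at most $9P/8$ tokens the packing margin survives all the way to $\alpha=R$. The reason is that the adapter may choose which token occupies which site. Without distractors, the $P!$ assignments buy a precision that is a power of $P$, and this precision equals the site spacing exactly at $\alpha=R$. For $R=2$ without distractors, we then show that any rule which finds these solutions above $\alpha=1$ must be unboundedly sensitive to the readout. The main text states the results and explains the mechanism, and the appendices contain the proofs.

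## II. The model

We use the LoRA-only model of [1] with trained latent directions. The readout $A\in\mathbb R^{M\times N}$ has independent standard Gaussian entries and rows $a_n$; its overall scale plays no role. Tokens $1,\dots,P$ are the targets, and the others are distractors. An adapter $U\in\mathbb R^{N\times R}$ defines functional connections $h_n=U^\top a_n$. Each target chooses its own latent direction, so the margin is

$$
\kappa(U)=\frac{1}{\max_n|h_n|}\;\min_{\mu\le P}\;\max_{|\hat x|=1}\;\min_{n\ne\mu}\;\hat x\cdot(h_\mu-h_n).\tag{1}
$$

We set $\kappa(U)=0$ if all $h_n$ vanish. The episode can be stored if $\kappa^*=\sup_U\kappa(U)$ is positive.

We fix $R\ge2$ and let $N\to\infty$ with $P/N\to\alpha$ and $M/N\to\beta$. "With high probability" means with probability tending to one. Positive constants $c,C$ do not depend on $N$ and may change between lines. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

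Let $\theta_P$ be the largest minimum angle among $P$ points of $S^{R-1}$. The packing margin of [1] is

$$
\kappa_{\max}=1-\cos\theta_P\asymp\ell^2,\qquad \ell=P^{-1/(R-1)}.\tag{2}
$$

It is the best margin of solutions with $h_\mu=\hat x_\mu$, however large $N$ is. For $R=2$ it is asymptotically optimal among all solutions (Appendix A).

Call a sequence of configurations $y_1,\dots,y_P\in S^{R-1}$, with $P$ even, a *regular code* if:

- it is invariant under $y\mapsto-y$;
- its points are at least $c\ell$ apart;
- its empirical distribution converges to the uniform one.

Regular codes with minimum angle $(1-o(1))\theta_P$ exist (Appendix A).

## III. Maximal margin up to capacity

Write $w(s)=\Pr(\chi_R^2>s)/\Pr(\chi_R^2\le s)$ and $\Gamma=\lambda^2+R(\lambda-1)^2$.

**Theorem 1.** *Let $1\le\alpha\le\beta$, and suppose that for some $\lambda\ge1$*

$$
\alpha\Gamma+\Big[2(\beta-\alpha)\,w(\lambda R)-\frac\alpha4\Big]_+<R.\tag{3}
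$$

*Then there is $c>0$ with the following property. For every regular code, with high probability there are an adapter $U$ and a permutation $\pi$ such that*

$$
|h_\mu|=1,\quad|h_\mu-y_{\pi(\mu)}|\le\ell^{1+c}\quad(\mu\le P),\qquad |h_n|\le1-c\quad(n>P).
$$

*Consequently, $\kappa^*\ge(1-o(1))\kappa_{\max}$ with high probability.*

The median of $\chi^2_R$ is below its mean, so $w(R)<1$. For $\lambda=1$ and $\beta\le9\alpha/8$, condition (3) therefore reduces to $\alpha<R$. Loads below one are covered by discarding feature neurons. Together with a converse, this gives a discontinuous transition.

**Theorem 2.** *Let $\beta\le9\alpha/8$. With high probability, $\kappa^*\ge(1-o(1))\kappa_{\max}$ if $\alpha<R$, and the episode cannot be stored if $\alpha>R$. For $R=2$,*

$$
\frac{\kappa^*}{\kappa_{\max}}\longrightarrow\begin{cases}1,&\alpha<2,\\0,&\alpha>2,\end{cases}\qquad\text{in probability.}
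$$

The converse adapts the covering idea of [4] and allows the targets to lie on any convex surface. The 1-RSB capacity of [1] is thus exact on this part of its vertical branch.

*Larger vocabularies.* Take $\lambda=1+2\sqrt{x/R}+2x/R$ with $x=\log\beta$, so that $\Pr(\chi^2_R>\lambda R)\le1/\beta$ [14]. When $1\ll\log\beta\ll R$, condition (3) holds up to $\alpha\approx R/(4\log\beta)$. This is again far above the limit $\alpha=1$ for positions assigned in advance.

*The mechanism.* We count the adapters that realize a given code, summed over assignments of tokens to sites. Two adapters with orthonormal columns have an overlap matrix $Q$. With $\Delta=\det(I-Q^\top Q)$, the entropic weight of this overlap is about $\Delta^{N/2}$. Requiring both adapters to put the targets on the sphere of radius $\sqrt R$ raises the weight by at most $\Delta^{-P/2R}$.

Requiring the targets also to lie within a small fixed fraction of $\ell$ from distinct sites costs a further factor of at most $C^P$. This factor matters only when $\Delta$ is close to zero, because less correlated adapters cannot resolve the sites. For $\alpha<R$, the remaining power of $\Delta$ absorbs it.

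## IV. Precision of the crystal

There are about $\delta^{-RN}$ adapters at resolution $\delta$. Each realizes a given assignment to within $\delta$ with probability about $\delta^{RP}$. Setting $P!\,\delta^{R(P-N)}\approx1$ suggests an exponent for the best precision, and this exponent is exact.

**Theorem 3.** *Let $M=P$ and $1<\alpha<R$. For every regular code, with high probability,*

$$
\min_{U,\pi}\;\max_\mu|h_\mu-y_{\pi(\mu)}|=P^{-\frac{\alpha}{R(\alpha-1)}+o(1)}.\tag{4}
$$

The exponent diverges as $\alpha\downarrow1$, where exact interpolation becomes possible. As $\alpha\uparrow R$ it tends to $1/(R-1)$, the exponent of the site spacing. For example, at $R=2$ and $\alpha=3/2$ the tokens can be placed within $P^{-3/2+o(1)}$ of the vertices of a regular polygon whose sides have length of order $1/P$.

## V. The role of stability in learning

Let a learning rule map $A$ to $U(A)$. We perturb the readout at the scale of the site spacing,

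$$
A'=\sqrt{1-P^{-2}}\,A+G/P,
$$

where $G$ is an independent copy of $A$. A randomized rule uses the same seed for both readouts.

**Theorem 4.** *Let $R=2$, $M=P$ and $\alpha>1$. There is $C_\alpha$ such that, for every fixed $L\ge2$, every $\eta\le L^{-C_\alpha}$ and every learning rule,*

$$
\Pr\big[\kappa(U(A))\ge(1-\eta)\kappa_{\max}\big]^2\le\Pr\Big[|U(A')-U(A)|>\frac LP|U(A)|\Big]+o(1).\tag{5}
$$

Call a rule *stable* if the right side vanishes when $N\to\infty$ and then $L\to\infty$. The Hermite expansion gives $\mathbb E|U(A')-U(A)|^2\le2P^{-2}\,\mathbb E|\nabla U|^2$. A rule is therefore stable if $\mathbb E|\nabla U|^2=O(1)$ and $|U|\ge c$ with high probability. The gradient bound holds for $O(N^{-1/2})$-Lipschitz rules, and for polynomials of bounded degree with $\mathbb E|U|^2=O(1)$.

By Theorem 4, a stable rule attains $(1-o(1))\kappa_{\max}$ with vanishing probability when $\alpha>1$. For $\alpha<1$, applying the pseudoinverse of $A$ to a regular polygon attains $\kappa_{\max}$ exactly. That rule is stable, because all singular values of $A$ are of order $\sqrt N$. The threshold for stable rules is therefore $\alpha=1$, while the threshold for existence is $\alpha=2$.

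## VI. Discussion

For small vocabularies, training the latent directions multiplies the capacity bound by $R$ at no asymptotic cost in margin. The decline seen in [1] at $P=600$ is therefore not a property of the optimum in the thermodynamic limit. It may reflect finite size, suboptimal optimization, or both. Theorem 4 gives a reason to expect optimizers to lose margin at the observed load, although we have not shown that the optimizer used in [1] is stable.

Several questions remain. Condition (3) is only sufficient, and we do not know whether the packing margin persists up to capacity for every vocabulary size. For $R\ge3$ we have not excluded other geometries with a margin above $\kappa_{\max}$. Theorem 4 leaves open whether an efficient but unstable algorithm can find the crystals. Finally, our results do not cover pretrained biases, for which the margin of interest is of order one.

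## Appendix A: Codes and polygons

*Existence of regular codes.* By Theorem 2.2 of [12], $\theta_P/\ell$ has a positive finite limit, and best packings of the sphere are asymptotically uniform. Take a best packing of $P'=\lceil(1+\epsilon)P\rceil$ points. Of these, $(1/2+o(1))P'$ lie at least $\theta_{P'}$ above the equator. Keep $P/2$ of them and add their antipodes. Letting $\epsilon\to0$ slowly gives a regular code with minimum angle $(1-o(1))\theta_P$.

For odd $P$ we add one auxiliary target and delete it afterwards, which cannot reduce the margin.

**Lemma 1.** *Let $h_1,\dots,h_P$ be planar points with $\max|h_\mu|=1$ and margin $\kappa>0$. They are the vertices of a convex polygon. Let $s(\mu)$ be the counterclockwise successor of $\mu$, and let $J$ be rotation by $\pi/2$. Then $\kappa\le2\pi^2/P^2$. If moreover $\kappa\ge(1-\eta)2\pi^2/P^2$ with $\eta$ sufficiently small, then:*

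*(a) $\sum_\mu|h_{s(\mu)}-h_\mu-\frac{2\pi}PJh_\mu|\le C\eta^{1/3}$;*

*(b) $\sum_\mu h_\mu h_\mu^\top\succeq cPI$;*

*(c) for $L\ge1$, at most $(CL)^P$ permutations $s'$ satisfy $\sum_\mu|h_{s'(\mu)}-h_\mu|\le L$.*

*The constants are absolute.*

*Proof.* Consider a vertex with adjacent sides $a,b$ and exterior angle $\phi$. Its angle bisector meets the segment joining its neighbors at distance $2ab\sin(\phi/2)/(a+b)$. Hence $\kappa\le\sqrt{ab}\,\phi/2$.

Write $|h_{s(\mu)}-h_\mu|=2\pi x_\mu/P$. The perimeter is at most $2\pi$, so $\sum x_\mu\le P$, and the exterior angles sum to $2\pi$. Multiplying over vertices and using the AM–GM inequality gives

$$
\kappa^P\le(2\pi^2/P^2)^P\prod_\mu x_\mu\le(2\pi^2/P^2)^P.
$$

In the near-optimal case, $\prod x_\mu\ge(1-\eta)^P$. Since $(\sqrt x-1)^2\le x-1-\log x$, Cauchy–Schwarz gives $\sum|x_\mu-1|\le CP\sqrt\eta$. The perimeter is also at least $2\pi(1-\eta)$.

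Suppose the edge leaving $h_\mu$ has outward unit normal $n$, with $n\cdot h_\mu=\cos\vartheta$. The polygon lies in a disk with a cap removed, whose perimeter is $2\pi-2(\vartheta-\sin\vartheta)$. Thus $|h_\mu-n|\le\vartheta\le C\eta^{1/3}$. The edge has direction $Jn$, and (a) follows.

The same estimate shows that the polygon contains the disk of radius $1/2$. For any unit vector $e$ we therefore have $\sum|e\cdot(h_{s(\mu)}-h_\mu)|\ge2$. By (a), $\sum|e\cdot Jh_\mu|\ge P/2\pi$, and Cauchy–Schwarz gives (b).

For (c), put $m_j=\min(x_j,1)$. Since $\max(x,1)\le e^x$, we have $\prod m_j\ge(2e)^{-P}$. Compare each vertex with the initial piece, of length $2\pi m_j/P$, of the edge leaving it. For any point $h$ this gives

$$
\sum_jm_je^{-P|h_j-h|/L}\le CP\oint e^{-P|z-h|/L}\,|dz|\le CL,
$$

because a convex curve has length at most $2\pi r$ inside a disk of radius $r$. Multiply these inequalities over $h=h_1,\dots,h_P$ and expand the left side. Each permutation in (c) contributes at least $e^{-P}\prod m_j$. ∎

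## Appendix B: The two-replica kernel

For an $R\times R$ matrix $Q$ with $\|Q\|<1$, put $\Delta=\det(I-Q^\top Q)\le e^{-|Q|^2}$. Let $k_Q(h,h')$ be the joint density of two standard Gaussian vectors with cross-covariance $Q$, relative to the independent law. Define $\langle\nu,\nu'\rangle_Q=\iint k_Q\,d\nu\,d\nu'$. Mehler's formula reads

$$
k_Q(h,h')=\sum_{m\ge0}\frac1{m!}\big\langle H_m(h),Q^{\otimes m}H_m(h')\big\rangle,\tag{B1}
$$

where $H_m$ are the Hermite tensors and $H_2(h)=hh^\top-I$. It can be integrated termwise against compactly supported measures and square-integrable densities.

Let $\omega$ be a uniform unit vector. If $\nu$ is rotation invariant, then $\int H_m\,d\nu$ is an invariant symmetric tensor, hence a multiple of $\mathbb E\,\omega^{\otimes m}$. It follows that

$$
\langle\nu,\nu\rangle_Q=\sum_{k\ge0}c_k\,\mathbb E|Q\omega|^{2k},\qquad c_0=1,\quad c_k\ge0.\tag{B2}
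$$

*Distractors.* Let $\nu$ be the Gaussian conditioned on $|h|\le r$. Denote its relative density by $f$ and its covariance by $vI$, and put $\psi(Q)=\langle\nu,\nu\rangle_Q$. Here $\sum c_k=\mathbb Ef^2=1+w(r^2)$, so

$$
1+\tfrac12(1-v)^2|Q|^2\le\psi(Q)\le1+w(r^2)|Q|^2/R.\tag{B3}
$$

The left inequality is an equality up to $O(|Q|^4)$.

*Targets.* Let $\sigma$ be uniform on the sphere of radius $\rho=\sqrt{\lambda R}$, and put $\varphi(Q)=\langle\sigma,\sigma\rangle_Q$.

**Lemma 2.** *If $\lambda\ge1$ and $\Gamma\le R$, then $\varphi(Q)\le\Delta^{-\Gamma/2R}\big(1-|Q|^2/8R\big)$.*

*Proof.* We first treat $Q=qI$ with $0<q<1$. Write $t=q^2$ and $u=1-t$. Then

$$
\varphi(qI)=F_\lambda(t)=u^{-R/2}e^{-\lambda Rt/u}\,\mathcal M(\lambda Rq/u),\qquad\mathcal M(x)=\mathbb Ee^{x\omega_1}.
$$

The Bessel ratio $B=\mathcal M'/\mathcal M$ satisfies $B'=1-B^2-(R-1)B/x$ (see [15] for related bounds). Put $D(q)=B(Rq/u)-q$. Differentiation gives

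$$
\frac{d\log F_1}{dq}=\frac{R(1+t)D}{u^2},\qquad D'=\frac{2t}u-\frac{R(1+t)D}{u^2}\Big(\frac{1+t}q-\frac u{Rq}+D\Big).
$$

We claim that $D<D_g:=g\,qu/[R(1+t)]$, both for $g=1$ and for $g=2t$. This holds near zero, where $D=2q^3/(R+2)+O(q^5)$. At a first contact we would have $D'\ge D_g'$ and

$$
D'=\frac{2t-g(1+t)}u+\frac gR-\frac{g^2t}{R(1+t)}.
$$

Using $R\ge2$, we find instead

$$
g=1:\quad D_g'-D'=1-\frac{t(5+t)}{R(1+t)^2}\ge\frac{2-t+t^2}{2(1+t)^2}>0,
$$

$$
g=2t:\quad D_g'-D'\ge\frac{2t}R\Big[\frac{3-4t-3t^2}{(1+t)^2}-1+\frac{2t}u\Big]=\frac{2t\,(2-6t+6t^2+6t^3)}{R\,u\,(1+t)^2}>0.
$$

This proves the claim, and hence

$$
\frac d{dt}\log(\sqrt u\,F_1)\le\frac{\min(1,2t)-1}{2u}.
$$

For $t\le1/2$, integration bounds $\sqrt uF_1$ by the convex function $e^{-t}/\sqrt u$. For $t\ge1/2$ it gives the bound $\sqrt{2/e}<7/8$. In both cases $F_1\le u^{-1/2}(1-t/8)$.

For $\lambda>1$, define $a\in(0,1)$ by $a/(1-a^2)=\lambda q/u$. Then $q\le a\le\lambda q$, and convexity of $a/(1-a^2)$ gives $a-q\le(\lambda-1)qu$. The claim with $g=1$ gives $B(\lambda Rq/u)\le a+a(1-a^2)/R$. Therefore

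$$
\partial_\lambda\log F_\lambda=\frac{Rq}u\big[B(\lambda Rq/u)-q\big]\le\big[R(\lambda-1)+\lambda\big]t.
$$

Integrating in $\lambda$ and using $e^t\le1/u$, we obtain $F_\lambda(t)\le u^{-\Gamma/2}(1-t/8)$.

For general $Q$, Eq. (B2) says that $\varphi(Q)=\mathbb EF_\lambda(|Q\omega|^2)$. One factor in our bound increases with $t$ and the other decreases, so Chebyshev's association inequality gives

$$
\varphi(Q)\le\mathbb E(1-|Q\omega|^2)^{-\Gamma/2}\,\big(1-|Q|^2/8R\big).
$$

A Gaussian integral in polar coordinates gives $\mathbb E(1-|Q\omega|^2)^{-R/2}=\Delta^{-1/2}$. Jensen's inequality with exponent $\Gamma/R\le1$ completes the proof. ∎

## Appendix C: Second moment calculation

Assume $\alpha\ge1$ and (3), so that $\Gamma<R$ and $\lambda<2$. Fix $r<\rho$ such that (3) still holds with $w(r^2)$ in place of $w(\lambda R)$. Lemma 2, Eq. (B3) and $|Q|^2\le-\log\Delta$ give, for some $\chi>0$,

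$$
\Delta^{1/2}\varphi(Q)^\alpha\psi(Q)^{\beta-\alpha}\le\Delta^\chi.\tag{C1}
$$

By (B3), $R(1-v)^2\le2w(r^2)$. Since $\lambda^2>1/4$, condition (3) then also gives

$$
\zeta:=\alpha(\lambda-1)^2+(\beta-\alpha)(1-v)^2<1.\tag{C2}
$$

Fix a regular code. Let $\nu_1,\dots,\nu_P$ be probability measures with compact supports $S_i$, lying uniformly within $o(1)$ of the sites $\rho y_i$. Assume that $h\mapsto-h$ permutes these measures. Put $K_{ij}=\langle\nu_i,\nu_j\rangle_Q$, and let $\bar K$ be the mean entry of $K$.

**Proposition.** *Suppose that $\bar K\le C\Delta^{-\gamma}$ for all $Q$, where $0\le\gamma<1/2\alpha$. Then with high probability there are $U$ and $\pi$ such that $h_\mu\in S_{\pi(\mu)}$ for every target and $|h_n|\le r$ for every distractor.*

We need a bound on permanents. It extends to nonsymmetric matrices the spectral bound of Han and Niles-Weed [8].

**Lemma 3.** *If $K$ is a real $P\times P$ matrix and $K/P$ has singular values $s_1>s_2\ge\cdots$, then*

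$$
|\operatorname{per}K|/P!\le s_1^P\prod_{i\ge2}(1-s_i/s_1)^{-1}.
$$

*Proof.* Write $K/P=X_1X_2^\top$ with $X_1^\top X_1=X_2^\top X_2=\operatorname{diag}(s_i)$. For a standard complex Gaussian vector $z$, Wick's formula gives

$$
\operatorname{per}(K/P)=\mathbb E\prod_i(X_1z)_i\overline{(X_2z)_i}.
$$

By AM–GM, $|\operatorname{per}K|\le\mathbb E(\sum s_i|z_i|^2)^P$. This equals $P!$ times the sum of all monomials of degree $P$ in the $s_i$. Factor out $s_1^P$ and sum the geometric series. ∎

### 1. The partition function

Let $\nu=\frac1{P!}\sum_\pi\bigotimes_\mu\nu_{\pi(\mu)}$. Because $\nu$ may be singular, we smooth it. For $\tau<1$ define

$$
Z_\tau=\int dU\int d\nu(h')\prod_{\mu\le P}k_{\tau I}(h_\mu,h'_\mu)\prod_{n>P}f(h_n),
$$

where $dU$ is the uniform probability measure on matrices with orthonormal columns. Let $\mathcal F$ be the event that the conclusion of the Proposition fails. On $\mathcal F$, compactness gives $Z_\tau\to0$ as $\tau\to1$.

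The overlap $Q=U^\top U'$ of two independent such matrices has density $c_N\Delta^{(N-2R-1)/2}$ on $\|Q\|<1$ [13]. Rescaling by $\sqrt N$ shows that $c_N\sim(N/2\pi)^{R^2/2}$. With $\Phi(Q)=\operatorname{per}K/P!$,

$$
\mathbb EZ_\tau^2=\mathbb E_Q\big[\Phi(\tau^2Q)\,\psi(Q)^{M-P}\big].
$$

The permanent of a nonnegative matrix is at most the product of its row sums. By AM–GM,

$$
\Phi(Q)\le(e\bar K)^P\le C^P\Delta^{-\gamma P}.\tag{C3}
$$

Shrinking $Q$ increases $\Delta$, so for large $N$ dominated convergence lets us take $\tau\to1$ under the expectation. We claim that

$$
\limsup_N\;\mathbb E_Q\big[\Phi(Q)\psi(Q)^{M-P}\big]\le V:=(1-\zeta)^{-R^2/2}.\tag{C4}
$$

### 2. Three ranges of the overlap

*Nearly singular overlaps.* By (C3) and the boundedness of $\psi$, the range $\Delta<\Delta_0$ contributes at most $C^N\Delta_0^{(1/2-\alpha\gamma-o(1))N}$. Fix $\Delta_0$ small enough that this vanishes.

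*Intermediate overlaps.* Consider the range $\Delta\ge\Delta_0$, $|Q|\ge\epsilon$, on which $\log k_Q$ is uniformly Lipschitz on bounded sets. Given $\epsilon'>0$, group the sites into a fixed number $k$ of cells, so that $\log K_{ij}$ varies by at most $\epsilon'$ as $j$ ranges over a cell.

Draw $j_1,\dots,j_P$ independently and uniformly from $\{1,\dots,P\}$. With probability at least $(P+1)^{-k}$, each cell is drawn exactly as many times as it has sites, since this is the most likely vector of counts. Conditioned on that event, the sequence of cells has the same law as under a uniform permutation. Hence

$$
\Phi\le(P+1)^ke^{\epsilon'P}\,\mathbb E\prod_iK_{ij_i}\le(P+1)^ke^{\epsilon'P}\bar K^P.
$$

On this range $\bar K\to\varphi(Q)$ uniformly, and $\epsilon'$ is arbitrary. By (C1), the contribution is at most $e^{-\chi\epsilon^2N+o(N)}$.

*Small overlaps.* Let $|Q|<\epsilon$, and let $\mathbf e$ be the normalized all-ones vector. Equation (B1) gives $K/P=\mathbf e\mathbf e^\top+E$ with $E=\sum_{m\ge1}E_m$. On bounded sets,

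$$
\sum_m2^{-m}|H_m(h)|^2/m!=k_{I/2}(h,h)\le C.
$$

It follows that $E_m$ has nuclear norm at most $C(2|Q|)^m$, and hence that $\sum_{i\ge2}s_i\le C|Q|$.

By reflection symmetry, the odd terms annihilate $\mathbf e$ on both sides. Thus $|E\mathbf e|+|E^\top\mathbf e|\le C|Q|^2$, and

$$
\mathbf e^\top E\mathbf e=\tfrac12\big[(\lambda-1)^2+o(1)\big]|Q|^2+O(|Q|^4).
$$

Splitting along $\mathbf e$ and its orthogonal complement gives, for small $\epsilon$,

$$
\tfrac12\le s_1\le\left\|\begin{pmatrix}1+\mathbf e^\top E\mathbf e&C|Q|^2\\C|Q|^2&1/2\end{pmatrix}\right\|\le1+\mathbf e^\top E\mathbf e+C|Q|^4.
$$

Lemma 3 and (B3) now give

$$
\Phi\,\psi^{M-P}\le\exp\Big[\tfrac N2(\zeta+o(1))|Q|^2+CN|Q|^4+C|Q|\Big].
$$

Substitute $Q=W/\sqrt N$. By (C2), for small fixed $\epsilon$ the integrand is dominated by a Gaussian function of $W$. The contribution is therefore at most $V+o(1)$, which proves (C4).

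### 3. From the second moment to high probability

When $V>1$, the second moment alone gives only positive probability. As in small subgraph conditioning [9], we identify the source of the fluctuations and control it separately.

Let $g_a$ be the density of $\mathcal N(0,aI)$ relative to $\mathcal N(0,I)$, and set

$$
Y=\int dU\prod_{\mu\le P}g_\lambda(h_\mu)\prod_{n>P}g_v(h_n).
$$

For $0<a<2$ and a Gaussian pair with cross-covariance $Q$,

$$
\mathbb E\,g_a(h)g_a(h')=\det\big(I-(a-1)^2Q^\top Q\big)^{-1/2}\le\Delta^{-(a-1)^2/2}.
$$

By (C2) and dominated convergence, $\mathbb EY^2\to V$.

Next, $\mathbb E[g_a(h')\mid h]$ is the relative density of $\mathcal N(0,I+(a-1)QQ^\top)$. On bounded sets its logarithm is

$$
\tfrac12(a-1)\big(|Q^\top h|^2-|Q|^2\big)+O(|Q|^4).
$$

At $Q=W/\sqrt N$, the product of these factors, integrated against $\nu$ and the distractor laws, tends to $e^{\zeta|W|^2/2}$. Applying Fatou's lemma twice gives $\liminf_N\liminf_{\tau\to1}\mathbb EZ_\tau Y\ge V$.

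Combined with (C4), this shows that $\limsup_{\tau\to1}\mathbb E(Z_\tau-Y)^2\to0$ as $N\to\infty$. Since $Z_\tau\to0$ on $\mathcal F$,

$$
\mathbb E[Y^2\mathbf 1_{\mathcal F}]\to0.\tag{C5}
$$

We finish with Borell's reverse hypercontractivity [10]. If $A$ and $\tilde A$ are standard Gaussian arrays with entrywise correlation $\xi\in[0,1)$, then for any measurable sets $\mathcal F,\mathcal G$,

$$
\Pr(A\in\mathcal F,\ \tilde A\in\mathcal G)\ge[\Pr(\mathcal F)\Pr(\mathcal G)]^{1/(1-\xi)}.
$$

Define $\tilde Y$ like $Y$, with $\lambda-1$ and $v-1$ divided by $\xi^2$. Then $Y(A)=\mathbb E[\tilde Y(\tilde A)\mid A]$. Fix $\xi$ so close to one that the new variances lie in $(0,2)$ and $\zeta/\xi^4<1$. We then have $\mathbb E\tilde Y=1$ and $\mathbb E\tilde Y^2\le C$, so $\mathcal G=\{\tilde Y\ge1/2\}$ has probability at least $c$ by Paley–Zygmund. Therefore

$$
\mathbb E[Y\mathbf 1_{\mathcal F}]\ge\tfrac12[c\Pr(\mathcal F)]^{1/(1-\xi)}.
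$$

By (C5), $\Pr(\mathcal F)\to0$. This proves the Proposition. ∎

### 4. Proof of Theorem 1

Let $\nu_i$ be uniform on the cap of radius $\rho\ell^{1+b}$ about $\rho y_i$ in the sphere of radius $\rho$, where $b>0$ is small. The caps are disjoint, so $P^{-1}\sum\nu_i\le C\ell^{-b(R-1)}\sigma$.

If $\Delta\le\ell$, this gives $\bar K\le C\Delta^{-2b(R-1)}\varphi(Q)$.

If $\Delta>\ell$, then $\log k_Q$ is $C/\ell$-Lipschitz on bounded sets, because every eigenvalue of $I-Q^\top Q$ is at least $\Delta$. Enlarging the caps to disjoint caps of radius $c\ell$ changes each $K_{ij}$ by a bounded factor. Hence $\bar K\le C\varphi(Q)$.

By Lemma 2 we may take $\gamma=\Gamma/2R+2b(R-1)$, which is below $1/2\alpha$ for small $b$. Apply the Proposition and divide $U$ by $\rho$. For the code of Appendix A, the choice $\hat x_\mu=h_\mu$ gives margin $(1-o(1))\kappa_{\max}$. ∎

## Appendix D: Capacity and optimal precision

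We use the standard fact that, when $\alpha>1$, all singular values of a $P\times N$ Gaussian matrix lie in $[c\sqrt N,C\sqrt N]$ with high probability.

### 1. Proof of Theorem 2

Theorem 1 and Lemma 1 give the statements for $\alpha<R$. Let $\alpha>R$, and choose $a>0$ with $(1-a)\alpha>R$.

A positive margin makes every target a vertex of the convex hull of the targets. This remains true if we replace $U$ by a matrix with orthonormal columns whose range contains that of $U$. Approximate this matrix by a member $U'$ of an $\epsilon$-net of such matrices, of size $(C/\epsilon)^{RN}$.

By Markov's inequality, at least $(1-a)P$ targets satisfy $|h_\mu|\le C_a$ and $|h_\mu-h'_\mu|\le C_a\epsilon$. These $h_\mu$ lie on the boundary of a convex set of bounded diameter, which meets at most $C_a\epsilon^{1-R}$ cubes of the $\epsilon$-grid. The corresponding $h'_\mu$ lie in a neighborhood of those cubes whose volume is at most $C_a\epsilon$.

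The number of possible families of cubes does not depend on $N$. For fixed $U'$, the $h'_\mu$ are independent standard Gaussians. A union bound over the net, the families and the subset of targets shows that the probability of storage is at most

$$
o(1)+C_{a,\epsilon}\,2^P(C/\epsilon)^{RN}(C_a\epsilon)^{(1-a)P}.
$$

This vanishes for small fixed $\epsilon$. ∎

### 2. Proof of Theorem 3

*Lower bound.* Let $\delta=P^{-b}$ with $b>\alpha/[R(\alpha-1)]$. If $U$ realizes the code to within $\delta$, then $P^{-1}\sum h_\mu h_\mu^\top\to I/R$. The singular values of $U$ therefore lie in a fixed interval $[c,C]$.

Take a $\delta$-net of such matrices, of size $(C/\delta)^{RN}$. For some net point $U'$, the matrix $AU'$ lies within Frobenius distance $C\delta\sqrt P$ of a permuted code. That ball has volume at most $(C\delta)^{RP}$, and $AU'$ has density at most $C^P$. The probability is at most $o(1)+C^PP!\,\delta^{R(P-N)}$, which vanishes.

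*Upper bound.* Fix $\alpha<\alpha'<R$ and put $\delta=P^{-\alpha'/[R(\alpha'-1)]}$. Then $\delta\le\ell$ and $\delta^{1-1/\alpha'}=\ell^{1-1/R}$. Take $\lambda=1$, and let $\nu_i$ be uniform on the solid ball of radius $\delta$ about $\rho y_i$. By the Proposition, it suffices to show that $\bar K\le C\Delta^{-1/2\alpha'}$.

Let $\Sigma=I-Q^\top Q$ have eigenvalues $d_k^2$, and let $n_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. On bounded sets, $k_Q(h,h')\asymp n_\Sigma(h'-Q^\top h)$. The uniform density on a $\delta$-ball is at most $Cn_{\delta^2I}$, so

$$
K_{ij}\le C\sup_{h\in S_i}n_{\Sigma+\delta^2I}(x),\qquad x=\rho y_j-Q^\top h.
$$

Put $\tilde d_k^2=\min\{1,2(d_k^2+\ell^2)\}$. Let $\tilde Q$ have the singular vectors of $Q$ and singular values $(1-\tilde d_k^2)^{1/2}$. These differ from the singular values of $Q$ by at most $\tilde d_k$.

Take points $g,g'$ of the sphere within $\ell$ of $\rho y_i$ and $\rho y_j$, and set $\tilde x=g'-\tilde Q^\top g$. In the eigenbasis of $\Sigma$ we have $|\tilde x_k-x_k|\le C\tilde d_k$, and hence

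$$
\frac{\tilde x_k^2}{\tilde d_k^2}\le\frac{x_k^2}{d_k^2+\delta^2}+C.
$$

When $\tilde d_k=1$, this holds because $\tilde x$ is bounded. It follows that

$$
K_{ij}\le C\,k_{\tilde Q}(g,g')\prod_k\frac{\tilde d_k}{\max(d_k,\delta)}.
$$

Average $g$ and $g'$ over disjoint caps of radius $c\ell$, and then average over $i$ and $j$. Lemma 2 gives $\varphi(\tilde Q)\le\prod\tilde d_k^{-1/R}$, so

$$
\bar K\le C\prod_k\frac{\max(d_k,\ell)^{1-1/R}}{\max(d_k,\delta)}\le C\prod_k\max(d_k,\delta)^{-1/\alpha'}\le C\Delta^{-1/2\alpha'}.
$$

Letting $\alpha'\downarrow\alpha$ proves (4). ∎

## Appendix E: Stable learning rules

We prove Theorem 4. By monotonicity we may take $\eta=L^{-C_\alpha}$. Constants below depend only on $\alpha$.

Call an adapter *good* for a readout if its margin is at least $(1-\eta)\kappa_{\max}$. For large $P$, Lemma 1 applies to good adapters with $2\eta$ in place of $\eta$. Put $\epsilon=\eta^{1/3}$.

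The readouts $A$ and $A'$ can be represented as conditionally independent and identically distributed given a shared Gaussian component. By Jensen's inequality, the probability that the rule succeeds on both is at least the square of its success probability. It therefore suffices to show that, with high probability, its outputs are not good adapters $U,U'$ with $|U'-U|\le L|U|/P$.

Condition on the seed and on a readout $A$ whose singular values are of order $\sqrt N$ and for which $U$ is good. Scale both outputs by the same factor so that $\max|h_\mu|=1$. Then $|U|\le C$, and Lemma 1(b) gives $U^\top U\succeq cI$.

Suppose that $\|G\|\le C\sqrt N$, which fails with vanishing probability, and that a good $U'$ lies within $CL/P$ of $U$. Its connections $h'_\mu$ are the rows of $A'U'$. We have $|A'U'-AU|\le CL/\sqrt P$, so

$$
\sum_\mu|h'_\mu-h_\mu|\le CL,\qquad\max_\mu|h'_\mu|\le2.
$$

The successor map $s'$ of the new polygon therefore satisfies $\sum|h_{s'(\mu)}-h_\mu|\le CL$. By Lemma 1(c), it belongs to a list of at most $(CL)^P$ cyclic permutations, and this list does not depend on $G$.

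Choose an $(\epsilon/P)$-net of the ball of radius $CL/P$ about $U$, of size $(CL/\epsilon)^{2N}$. Let $U''$ be the net point nearest to $U'$, and let $h''_\mu$ be the rows of $A'U''$. Then $\sum|h''_\mu-h'_\mu|\le C\epsilon$. Lemma 1(a), applied to the new polygon, gives for large $P$

$$
\sum_\mu\Big|h''_{s'(\mu)}-h''_\mu-\frac{2\pi}PJh_\mu\Big|\le C\epsilon.\tag{E1}
$$

Now fix $U''$ and $s'$, and bound the probability of (E1) over $G$. The rows $h''_\mu$ are independent Gaussians with covariance $U''^\top U''/P^2$, so each has density at most $CP^2$. Condition on one row. The next $P-1$ differences along the cycle are a volume-preserving affine image of the remaining rows.

The set $\{z\in(\mathbb R^2)^n:\sum|z_i|\le t\}$ has volume $(2\pi)^nt^{2n}/(2n)!$. Hence (E1) has probability at most $(C\epsilon)^{2P-2}$. A union bound over $U''$ and $s'$ gives

$$
(CL/\epsilon)^{2N}(CL)^P(C\epsilon)^{2P-2}\le\big[CL^{2+\alpha}\epsilon^{2(\alpha-1)}\big]^Ne^{o(N)}.
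$$

Since $\alpha>1$ and $L\ge2$, the bracket is below $1/2$ once $C_\alpha$ is large enough. ∎
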